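# When Must a Spectrum Auction Ignore Its Winner? Ex Post Truthful Fusion with Unequal Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a spectrum auction has to sacrifice a sensing report in order to keep its bidders honest. We consider ex post truthful auctions that charge only for collision-free transmissions, with conditionally independent sensors and bounded, regular, i.i.d. valuations. The *price of truthfulness* is the factor by which incentives multiply the moderator's loss from imperfect sensing.

For identical binary sensors with $P_f<1/2<P_d$, we show that discarding the winner's report is exactly optimal. Unequal sensors behave differently. In a growing network with finitely many such sensor types, each with $P_f+P_d\ge1$, the price tends to one unless the types' log-odds vectors are odd multiples of a common vector. We find the exact asymptotic price in that exceptional case as well. In contrast, generic networks of nearly identical sensors with $P_f+P_d<1$ pay almost the full price of a discarded sensor. Finally, for almost every choice of two or more sensor types with finite alphabets, the price converges to the value of a linear program on the real line.

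## I. Introduction

Dynamic spectrum access lets cognitive radios (CRs) use a licensed channel while its primary user (PU) is silent. A moderator who sells this opportunity may not know whether the channel is idle, and may have to ask the same CRs that are bidding for it. Since the moderator pays for collisions, a CR that expects to win has a reason to report an idle channel.

One remedy is to leave the winner's report out of the fusion rule. In a large network, this keeps the error exponent but multiplies the Bayes risk by a constant, about $5/3$ for a generic mix of detectors near $P_f=0.1$, $P_d=0.9$. Three questions follow. First, is this remedy optimal? Second, can the moderator recover the lost report by letting the reports decide who wins? Third, how does the answer depend on the sensors?

### A. Recent Work

In 2014, Nadendla, Brahma and Varshney [1] extended Myerson's auction [2] to uncertain spectrum. They proposed discarding the winner's decision and bounded the resulting change in utility for identical sensors. They did not compare this rule with other truthful fusion rules. Here, fusion and allocation are optimized jointly.

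Rules in which no agent affects its own chance of winning are called *impartial* [3]. Niemeyer and Preusser [4], [5] studied them without money, described them as fractional packings in a graph, and gave mechanisms that are approximately optimal when agents are informationally small. We borrow the packing viewpoint and the idea of a jury from them. A vanishing additive error does not settle our question, since discarding the winner already achieves one.

For interdependent values, Eden *et al.* [6] and Feldman [7] obtained worst-case constant-factor welfare guarantees. Kang *et al.* [8] and Sato and Shirakawa [9] allocated goods of unknown quality to agents who suffer when the quality is bad. In our setting, that harm falls on the moderator. Constant-factor losses in detection caused by communication constraints were studied in [10], [11]. We determine the corresponding constant for incentive constraints.

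### B. Contributions

In the model of Section II, where binary sensors have $P_f<1/2<P_d$, we prove the following.

- With identical binary sensors, discarding the winner's report is optimal at every network size (Theorem 1).
- For finite alphabets, under two conditions that hold for almost every choice of two or more types, the limiting price equals the value of a linear program. A committee auction approaches this value (Theorem 2).
- For every mix of binary types with $P_f+P_d\ge1$, we find the asymptotic price in closed form. It is one outside an explicit arithmetic exception (Theorem 3).
- For generic, nearly identical binary types, the boundary $P_f+P_d=1$ is sharp (Theorem 4).

Theorems 2–4 concern the leading constant of an exponentially small loss. They do not give a rate of convergence.

## II. System Model

### A. Sensing Model

The channel is idle ($H_0$) or busy ($H_1$), with priors $\pi_0,\pi_1>0$. There are $N=nJ$ CRs, with $n$ of each of $J$ publicly known types. Types may be repeated. Limits are taken as $n\to\infty$ with all other parameters fixed.

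A CR $i$ of type $j$ observes $u_i$ in a finite alphabet, with law $P_{0j}$ under $H_0$ and $P_{1j}\ne P_{0j}$ under $H_1$. Both laws have full support. Observations are conditionally independent, with joint laws $P_0,P_1$ and expectations $\mathbb E_0,\mathbb E_1$. A *binary* type has $u\in\{0,1\}$, $P_{0j}(1)=P_{f,j}$ and $P_{1j}(1)=P_{d,j}$, where $P_{f,j}<1/2<P_{d,j}$.

Define the evidence for an idle channel and the Hellinger transform by
$$X_j(u)=\log\frac{P_{0j}(u)}{P_{1j}(u)},\qquad G_j(\zeta)=\sum_uP_{0j}(u)^{1-\zeta}P_{1j}(u)^\zeta .$$
The network is *resonant* if $G_1,\dots,G_J$ have a common complex zero. It is *lattice* if all differences $X_j(u)-X_j(u')$ lie in a single set $d\mathbb Z$.

For $J\ge2$, almost every choice of laws has neither property. Indeed, $G_1$ has countably many zeros. At each of them, $G_2$ is a real-analytic function of $(P_{02},P_{12})$ that equals one on the diagonal, so it vanishes only on a null set. Similarly, a difference of $X_2$ is almost never a rational multiple of a given nonzero difference of $X_1$.

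### B. Auction Model

CR $i$ values an idle channel at $t_i$ and a busy one at zero. Valuations are i.i.d. and independent of the channel and the observations. Their distribution function $\Phi$ has a continuous positive density on $[\underline t,\bar t]\subset[0,\infty)$. The virtual valuation $w_i=t_i-(1-\Phi(t_i))/\Phi'(t_i)$ is strictly increasing in $t_i$. Put $w^*=\max(0,w_1,\dots,w_N)$.

Each CR reports a valuation and an observation, and receives the channel with probability $\psi_i$, where $\sum_i\psi_i\le1$. As in [1], the moderator reimburses each CR's sensing cost $c_p$ and pays $c>0$ for a collision.

We require that charges be nonnegative and never exceed the value that a truthful CR actually receives. Thus only a collision-free transmission is charged for. This excludes side bets of the Crémer–McLean kind [12]. Let $b_i$ be the expected charge under $H_0$, given the reports. The moderator's utility is
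$$U_0=\mathbb E_{\mathbf t}\Big[\pi_0\mathbb E_0\sum_ib_i-\pi_1c\,\mathbb E_1\sum_i\psi_i\Big]-Nc_p .$$

### C. Definitions: Truthfulness, Loss and Impartiality

**Definition 1.** An auction is *(ex post) truthful* if, at every $(\mathbf t,\mathbf u)$ and with the others reporting truthfully, the report $(t_i,u_i)$ maximizes CR $i$'s utility $\Pr(H_0\mid\mathbf u)(t_i\psi_i-b_i)$ over all two-dimensional reports.

**Definition 2.** The *loss* of an auction is $\mathcal L=\pi_0\mathbb Ew^*-Nc_p-U_0$, its shortfall from Myerson's auction with the channel state known. Let $\mathcal L^{\rm tr}$ be the infimum loss of truthful auctions. Let $\mathcal L^{\rm hon}$ be the infimum when the moderator sees $\mathbf u$ and elicits only valuations. The *price of truthfulness* is $\Pi_n=\mathcal L^{\rm tr}/\mathcal L^{\rm hon}\ge1$.

**Definition 3.** A fusion rule $f(\mathbf u)\in[0,1]$ is *impartial* if $f(\mathbf u)=\sum_ix_i(\mathbf u_{-i})$ for some functions $x_i\ge0$. The risk of a rule at weight $w\ge0$ is
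$$\mathcal R(w,f)=\pi_0w\,\mathbb E_0(1-f)+\pi_1c\,\mathbb E_1f .$$
Its minimum over all rules is $R^{\rm hon}(w)$, and its minimum over impartial rules is $R^{\rm imp}(w)$.

The following reduction is Myerson's envelope argument.

**Lemma 1.** *In a truthful auction, for almost every $\mathbf t$, no $\psi_i$ depends on $u_i$. Moreover,*
$$\mathcal L\ge\mathbb E_{\mathbf t}\Big[\pi_0\Big(w^*-\sum_iw_i\mathbb E_0\psi_i\Big)+\pi_1c\,\mathbb E_1\sum_i\psi_i\Big].\tag{1}$$
*Conversely, if each $\psi_i$ is independent of $u_i$ and nondecreasing in $t_i$, then suitable charges make the auction truthful, with equality in (1).*

*Proof.* Fix $\mathbf t_{-i},\mathbf u_{-i}$. Since $\Pr(H_0\mid\mathbf u)>0$, the truthful report attains $V(t_i)=\sup(t_i\psi_i-b_i)$, the supremum being over all reports. This function is nonnegative, convex and Lipschitz, and it does not involve $u_i$. The truthful allocation is a subgradient of $V$. Outside a countable set of $t_i$, it therefore equals $V'(t_i)$ for every $u_i$. Hence
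$$b_i=t_i\psi_i-\int_{\underline t}^{t_i}\psi_i\,dv-V(\underline t).\tag{2}$$
Integration by parts gives $\mathbb E_{t_i}b_i=\mathbb E_{t_i}[w_i\psi_i]-V(\underline t)$, which proves (1).

For the converse, use (2) with $V(\underline t)=0$, collecting $b_i/\psi_i\in[0,t_i]$ upon success. A CR's sensing report affects neither its allocation nor its charge, and monotonicity makes its true valuation an optimal bid. ∎

When $\mathbf u$ is observed, the same argument applies for each fixed $\mathbf u$, and (1) can be minimized pointwise. Also, $\mathbb Ew^*\to\bar t$, and $(w/\bar t)\mathcal R(\bar t,f)\le\mathcal R(w,f)\le\mathcal R(\bar t,f)$ for $0\le w\le\bar t$. Therefore
$$\mathcal L^{\rm hon}=\mathbb ER^{\rm hon}(w^*)\sim R^{\rm hon}(\bar t),\qquad
\mathcal L^{\rm tr}\ge\mathbb ER^{\rm imp}(w^*)\ge(1-o(1))R^{\rm imp}(\bar t).\tag{3}$$

## III. Optimal Auction with Identical Sensors

**Theorem 1.** *Suppose all sensors are identical and binary. For every $N$, an optimal truthful auction gives the channel to the highest bidder $i$ if*
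$$\pi_0w_iP_0(\mathbf u_{-i})>\pi_1c\,P_1(\mathbf u_{-i}),$$
*and otherwise leaves it unallocated.*

*Proof.* Fix $w\ge0$, and let $|\mathbf u|$ denote the number of ones. For $0\le k<N$, put
$$e_k=\big[\pi_0wP_f^k(1-P_f)^{N-1-k}-\pi_1cP_d^k(1-P_d)^{N-1-k}\big]_+ .$$
Factoring out $P_f^k(1-P_f)^{N-1-k}$ writes $e_k$ as a product of two nonnegative nonincreasing sequences. Hence $z_k=e_k-e_{k+1}+\dots\pm e_{N-1}\ge0$. With $z_N=0$, we have $e_k=z_k+z_{k+1}$. For any impartial $f$,
$$\pi_0w-\mathcal R(w,f)\le\sum_i\sum_{\mathbf u_{-i}}x_ie_{|\mathbf u_{-i}|}
=\sum_{\mathbf u}z_{|\mathbf u|}f(\mathbf u)\le\sum_{\mathbf u}z_{|\mathbf u|}=\sum_{\mathbf u_{-1}}e_{|\mathbf u_{-1}|}.$$
The likelihood-ratio test on any $N-1$ sensors attains this bound. By Lemma 1, the stated auction is truthful and has loss $\mathbb ER^{\rm imp}(w^*)$. It is optimal by (3). ∎

**Example.** With unequal sensors, the best impartial rule may use every report. Let CRs 1–3 have $P_f=1-P_d=1/10$, let CR 4 have $P_f=1-P_d=1/82$, and let $\pi_0w=\pi_1c$. The best unconstrained rule allocates when $u_1+u_2+u_3+2u_4\le2$. With $\bar u=1-u$, its indicator is the sum of
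$$x_1=u_2\bar u_3\bar u_4,\quad x_2=u_3\bar u_1\bar u_4,\quad x_3=u_1\bar u_2\bar u_4,\quad x_4=\bar u_1\bar u_2\bar u_3 .$$
The rule is therefore impartial. Its error probability is $0.352/82$, while every rule that discards a fixed sensor has average error at least $1/82$.

## IV. Asymptotically Optimal Design with Unequal Sensors

### A. Problem Formulation

We use the standard exponential change of measure [13]. Let $s\in(0,1)$ be the unique minimizer of $\prod_jG_j$ on $[0,1]$. Put $\mu_j=P_{0j}^{1-s}P_{1j}^s/G_j(s)$, and let $Q$ be the corresponding product law. Write $Y_i=X_j(u_i)$ for CR $i$ of type $j$, and set
$$Y=\theta+\sum_iY_i,\qquad\theta=\log\frac{\pi_0\bar t}{\pi_1c},\qquad Z=(\pi_0\bar t)^{1-s}(\pi_1c)^s\prod_jG_j(s)^n .$$
Then $\pi_0\bar tP_0=Ze^{sY}Q$ and $\pi_1cP_1=Ze^{(s-1)Y}Q$. Consequently,
$$\mathcal R(\bar t,f)=Z\,\mathbb E_Q\ell(f,Y),\qquad\ell(f,y)=e^{sy}(1-f)+e^{(s-1)y}f.\tag{4}$$

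We use the following notation.

| Symbol | Meaning |
|---|---|
| $I(y)$ | $1$ for $y>0$, and $0$ otherwise |
| $\ell^*(y)$, $\omega(y)$ | the smaller and the larger of $e^{sy}$ and $e^{(s-1)y}$ |
| $W(y)$ | $e^{sy}-e^{(s-1)y}$ |
| $D$ | $\max_{j,u}\lvert X_j(u)\rvert$ |
| $M_jh(y)$ | $\sum_u\mu_j(u)\,h(y-X_j(u))$ |
| $\lVert g\rVert_\omega$ | $\int\omega\lvert g\rvert$ |
| $\lVert g\rVert$ | $\sum_{k\in\mathbb Z}\sup_{[k,k+1]}\omega\lvert g\rvert$ |

Note that $\ell(f,y)=\ell^*(y)+W(y)(I(y)-f)$, that $|W|\le\omega$, and that $\int\ell^*=1/(s(1-s))$. Also,
$$\sum_u\mu_j(u)e^{\lambda X_j(u)}=G_j(s-\lambda)/G_j(s).\tag{5}$$

Under $Q$, $Y-\theta$ is a sum of $n$ i.i.d. bounded blocks with mean zero and variance $\sigma^2>0$. We need two classical facts [14].

First, the Berry–Esseen theorem bounds the probability of every unit interval above by $C/\sqrt n$. It also bounds the probability of a sufficiently long fixed interval below by $1/(C\sqrt n)$. Hence
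$$\mathbb E_Q[\omega(Y)|g(Y)|]\le\frac{C\|g\|}{\sqrt n},\qquad\mathbb E_Q\ell^*(Y)\asymp\frac1{\sqrt n},\qquad P_0(Y\le K)\le\frac{C_KZ}{\sqrt n}.\tag{6}$$

Second, the local limit theorem says that in a nonlattice network, $\sigma\sqrt{2\pi n}$ times the law of $Y$ converges vaguely to Lebesgue measure. In a lattice network of maximal span $d$, it gives $Q(Y=y)\sim d/(\sigma\sqrt{2\pi n})$, uniformly over bounded $y$ in the coset carrying $Y$.

Suppose that $m$ CRs of each type $j$ receive the shares $h_j(Y-Y_i)/m$. No share depends on its recipient's report, and for large $m$ the total is close to $\sum_jM_jh_j(Y)$ under $Q$. This suggests the following program.

**Problem 1.** Call $F$ a *profile* if $F=\sum_jM_jh_j\le1$ almost everywhere, for some measurable $h_j\ge0$. Find
$$\Gamma=s(1-s)\inf_{F\text{ a profile}}\int_{\mathbb R}\ell(F(y),y)\,dy .$$

We call the integral the *cost* of $F$. The profile $M_jI$ corresponds to discarding one sensor of type $j$. Evaluating its cost with (5) gives
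$$1\le\Gamma\le\min_j1/G_j(s).\tag{7}$$

### B. From Profiles to Auctions

The functions $h_j$ of a good profile may oscillate forever as $y\to+\infty$. A finite network cannot use them directly, because its sampling errors there are magnified by $e^{sy}$. We now show that the oscillations can be removed in the absence of resonance.

Let $C_c$ denote the continuous functions with compact support, and let $\mathcal A=\{\sum_jM_jA_j:A_j\in C_c\}$. Let $\mathcal C$ be the space of continuous $g$ with $e^{2|y|}g(y)\to0$ at infinity, normed by $\sup e^{2|y|}|g(y)|$. A *kernel* is a nonnegative $\varphi\in C_c$ with integral one. It is *admissible* if it lies in the closure of $\mathcal A$ in $\mathcal C$.

The next argument follows the pattern of Wiener's Tauberian theorem. It uses Schwartz's theorem [15]: *every nonzero translation-invariant subspace of the complex continuous functions on $\mathbb R$ that is closed under locally uniform convergence contains an exponential $e^{\lambda x}$.*

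**Lemma 2.** *In a nonresonant network, every kernel is admissible.*

*Proof.* Suppose $\mathcal A$ is not dense in $\mathcal C$. By the Hahn–Banach and Riesz theorems, a nonzero locally finite signed measure $\nu$ annihilates $\mathcal A$. Choose $A\in C_c$ so that $\phi(x)=\int A(y-x)\,d\nu(y)$ is not identically zero. Then
$$\sum_u\mu_j(u)\phi(x+X_j(u))=0\qquad\text{for all }x\text{ and }j .$$
By Schwartz's theorem, these equations have an exponential solution. By (5), the $G_j$ then have a common zero, a contradiction. ∎

**Lemma 3.** *Let $F$ be a profile of finite cost, let $\varphi$ be an admissible kernel, and let $\epsilon>0$. There are bounded $g_j\ge0$, equal to $0$ near $-\infty$ and to $1/J$ near $+\infty$, such that $\|\sum_jM_jg_j-\varphi*F\|\le\epsilon$.*

*Proof.* Since $\omega(y)\le e^{|y-x|}\omega(x)$,
$$|\xi(y)|\le e^{-2|y|}\text{ for all }y\quad\Longrightarrow\quad\|\xi*g\|\le C\|g\|_\omega.\tag{8}$$
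Finite cost gives $\|F-I\|_\omega<\infty$. From $\mu_j(u)h_j(y-X_j(u))\le F(y)$, each $h_j$ is essentially bounded and $\int_{-\infty}^0\omega h_j<\infty$. By (8), setting the $h_j$ to zero far to the left changes $\varphi*F$ arbitrarily little in $\|\cdot\|$. We may therefore assume that they vanish near $-\infty$. Below, $C$ does not depend on $\eta$ or $L$.

*Step 1: Tapering.* Let $\chi$ equal $1$ on $(-\infty,L]$ and $0$ on $[2L,\infty)$, and be linear in between. Put
$$h_j^L=\chi h_j+(1-\chi)/J,\qquad F^L=\chi F+1-\chi .$$
The resulting error is
$$e_L=\sum_jM_jh_j^L-F^L=\sum_j\big[M_j\big(\chi(h_j-1/J)\big)-\chi M_j(h_j-1/J)\big].$$
It is supported in $[L-D,2L+D]$. Since $\chi$ is $1/L$-Lipschitz, $|e_L|\le C/L$.

*Step 2: Cancelling the error.* Given $\eta>0$, admissibility and rescaling give $\kappa=\sum_jM_jA_j\in\mathcal A$ with $\int\kappa=1$, such that $\xi=\kappa-\varphi$ satisfies $|\xi(y)|\le\eta e^{-2|y|}$. Define
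$$\tilde g_j=\kappa*h_j^L-A_j*e_L .$$
These functions are bounded and take the required values near $\pm\infty$. Moreover,
$$\sum_jM_j\tilde g_j=\kappa*(F^L+e_L)-\kappa*e_L=\kappa*F^L .$$
Now write
$$\kappa*F^L-\varphi*F=\xi*I+\xi*(F^L-I)+\varphi*(F^L-F).$$
Since $\int\xi=0$, we have $|\xi*I(y)|\le\eta e^{-2|y|}$. Also $|F^L-I|\le|F-I|$, and $\|F^L-F\|_\omega\to0$ as $L\to\infty$. By (8), $\|\kappa*F^L-\varphi*F\|\le C\eta$ for large $L$.

*Step 3: Restoring positivity.* Let $\gamma(y)=\min(1,e^y)$. The $h_j^L$ are uniformly bounded and vanish on a fixed left half-line, so
$$\kappa*h_j^L\ge-|\xi|*h_j^L\ge-C\eta\gamma .$$
The $A_j$ do not depend on $L$. For large $L$, the function $A_j*e_L$ is thus supported in $(0,\infty)$ and bounded by $\eta$. Hence $\tilde g_j\ge-C_1\eta\gamma$, with $C_1$ independent of $\eta$ and $L$.

Take $\eta$ small enough that $\delta=C_1J\eta<1$, and put
$$g_j=(1-\delta)\tilde g_j+\delta\gamma/J\ge0 .$$
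The norm $\|J^{-1}\sum_jM_j\gamma-\varphi*F\|$ is finite, so $\|\sum_jM_jg_j-\varphi*F\|\le C\eta$. Finally, set $g_j$ to zero far to the left. This changes the norm arbitrarily little, since $\omega\gamma=e^{sy}$ there. ∎

Given such functions $g_j$ and an integer $m\le n$, the moderator runs the following procedure. Ties between bids are broken by index.

> **Committee Auction**
>
> 1. The *committee* $S$ consists of the $m$ highest bidders of each type. The other CRs form the *jury*, whose evidence is $Y'=Y-\sum_{i\in S}Y_i$. Jurors receive nothing.
> 2. For $i\in S$ of type $j$, put $\hat x_i=g_j(Y-Y_i)/m$. Let $\hat f=\sum_{i\in S}\hat x_i$.
> 3. Trim the shares: $x_i=\hat x_i/\max\{1,\max_{u_i'}\hat f(u_i',\mathbf u_{-i})\}$. Let $f=\sum_{i\in S}x_i$, so that $f\le1$.
> 4. Fix $K_0>D$ such that every $g_j$ is constant on each component of $\{|y|>K_0-D\}$. If $Y'>K_0+JmD$, allocate to the highest bidder. Otherwise, use the shares $x_i$.
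> 5. Cancel the allocation of any CR with $w_i<0$, and charge as in Lemma 1.

**Lemma 4.** *The Committee Auction is truthful. For every profile $F$ of finite cost and every admissible kernel $\varphi$, suitable choices of $g_j$ and $m$ give*
$$\mathcal L^{\rm tr}\le Z\big[\mathbb E_Q\ell\big((\varphi*F)(Y),Y\big)+o(n^{-1/2})\big].$$

*Proof.* Neither $x_i$ nor $Y'$ involves the report of a committee member $i$. As $t_i$ rises, CR $i$ enters the committee once, and the committee then stays fixed. While it is a member, its allocation in step 4 is either constant or jumps from zero to one. Step 5 preserves monotonicity. Lemma 1 therefore gives truthfulness.

*Sampling error.* Put $F_0=\varphi*F$, and take $g_j$ from Lemma 3. Let $\hat\mu_j$ be the empirical law of the type-$j$ committee reports. Then
$$\hat f-\sum_jM_jg_j(Y)=\sum_{j,u}(\hat\mu_j(u)-\mu_j(u))\,g_j(Y-X_j(u)),$$
which vanishes when $|Y|>K_0$. Conditionally on the committee's reports, the event $|Y|\le K_0$ has $Q$-probability at most $C_g/\sqrt n$ when $n\ge2m$. This is the Berry–Esseen bound applied to the jury. Also $\mathbb E_Q|\hat\mu_j(u)-\mu_j(u)|\le m^{-1/2}$. With (6), we get
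$$B:=\mathbb E_Q\big[\omega(Y)|\hat f-F_0(Y)|\big]\le(C\epsilon+C_g'm^{-1/2})/\sqrt n,\tag{9}$$
where $C$ does not depend on the $g_j$, and $C_g'$ does not depend on $m$ or $n$.

*Trimming error.* Let $p_*=\min_{j,u}P_{0j}(u)$. With the convention $0/0=0$,
$$\hat x_i-x_i\le\hat x_i\sum_{u_i}\frac{(\hat f(\mathbf u)-1)_+}{\hat f(\mathbf u)} .$$
Multiply by $P_0(\mathbf u_{-i})$, use $P_0(\mathbf u_{-i})\le P_0(\mathbf u)/p_*$, and sum over $i$ and $\mathbf u_{-i}$. This yields $\mathbb E_0(\hat f-f)\le p_*^{-1}\mathbb E_0(\hat f-1)_+$. Since $f\le\hat f$ and $F_0\le1$, equation (4) gives
$$\mathcal R(\bar t,f)\le Z\big[\mathbb E_Q\ell(F_0(Y),Y)+(1+p_*^{-1})B\big].\tag{10}$$

*Selling to a lower bidder.* If $Y'>K_0+JmD$, then $\hat f=f=1$ whatever the committee reports. Thus step 4 always allocates a total of $f$. A lower bidder can win only if $Y\le K_0+2JmD$. Equality in (1) now gives
$$\mathcal L\le\mathcal R(\bar t,f)+\pi_0\,\mathbb E\big[w^*-\min_{i\in S}(w_i)_+\big]\,P_0(Y\le K_0+2JmD).$$
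For fixed $m$, all committee valuations tend to $\bar t$ in probability. By (6), the last term is $o(Z/\sqrt n)$. Combine this with (9) and (10), and let $n\to\infty$, then $m\to\infty$, and then $\epsilon\to0$. ∎

### C. The Limiting Price

**Theorem 2.** *Suppose the network is nonresonant.*

*(a) If it is nonlattice, then $\Pi_n\to\Gamma$.*

*(b) If $I$ is a profile, then $\Pi_n\to1$, whether or not the network is lattice.*

*Proof.* For (b), take $\varphi$ supported in $[-\delta,\delta]$. Then $\ell((\varphi*I)(y),y)\le e^\delta\ell^*(y)$. Since $R^{\rm hon}(\bar t)=Z\,\mathbb E_Q\ell^*(Y)$, Lemmas 2 and 4 with (3) and (6) give $\limsup\Pi_n\le e^\delta$. Let $\delta\to0$.

For (a), put $c_n=\sigma\sqrt{2\pi n}$. The local limit theorem, with the Berry–Esseen bound controlling the tails, gives
$$c_n\mathbb E_Q\ell^*(Y)\to\frac1{s(1-s)},\qquad c_n\mathbb E_Q\ell((\varphi*F)(Y),Y)\to\int\ell((\varphi*F)(y),y)\,dy$$
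for every profile $F$ of finite cost. As the support of $\varphi$ shrinks to zero, $\|\varphi*F-F\|_\omega\to0$. Lemmas 2 and 4 thus give $\limsup\Pi_n\le\Gamma$.

For the converse, let $f=\sum_ix_i$ attain $R^{\rm imp}(\bar t)$. Define the measures
$$\Lambda_n=c_nQ(Y\in\cdot),\qquad\Psi_n=c_n\mathbb E_Q[f;\,Y\in\cdot],\qquad\eta_{jn}=c_n\sum_{i\text{ of type }j}\mathbb E_Q[x_i;\,Y-Y_i\in\cdot].$$
Since $Y_i$ is independent of $(x_i,Y-Y_i)$, we have $\sum_jM_j\eta_{jn}=\Psi_n\le\Lambda_n$. In particular, the $\eta_{jn}$ are locally uniformly bounded.

Along a subsequence realizing $\liminf\Pi_n$, extract vague limits $\eta_j$. Then $\sum_jM_j\eta_j$ is dominated by Lebesgue measure. Hence each $\eta_j$ has a density $h_j$, and $F=\sum_jM_jh_j$ is a profile. By (4),
$$c_nR^{\rm imp}(\bar t)/Z=\int e^{sy}\,d(\Lambda_n-\Psi_n)+\int e^{(s-1)y}\,d\Psi_n .$$
Both measures are nonnegative, so the lower limit of the right side is at least the cost of $F$. By (3), $\liminf\Pi_n\ge\Gamma$. ∎

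For comparison, suppose that in a nonlattice network we sell only to the highest bidder and fuse the other reports optimally. Removing a sensor of type $j$ divides $Z$ by $G_j(s)$ and leaves the local limit unchanged. The loss ratio of this auction therefore tends to $J^{-1}\sum_j1/G_j(s)>1$.

## V. Binary Sensing Decisions

For a binary type, define the log-odds
$$\alpha_j=\log\frac{1-P_{f,j}}{P_{f,j}},\qquad\beta_j=\log\frac{P_{d,j}}{1-P_{d,j}}.$$
Put $a_j=\alpha_j+\beta_j=X_j(0)-X_j(1)$. Write $p_j=\mu_j(1)$ and $q_j=\mu_j(0)$, so that $q_j/p_j=e^{\alpha_j-sa_j}$.

The zeros of $G_j$ are $(\alpha_j+(2k+1)\pi\mathrm i)/a_j$ for $k\in\mathbb Z$. Hence the network is resonant exactly when
$$(\alpha_j,\beta_j)=r_j(\alpha,\beta)\quad\text{for odd positive integers }r_j .\tag{11}$$

In that case, normalize so that $\gcd(r_1,\dots,r_J)=1$, and put
$$d=\alpha+\beta,\qquad\rho=e^{\alpha-sd},\qquad p=\frac1{1+\rho},\qquad q=1-p .$$
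Let $y_n\in(0,d]$ be congruent to $\theta+n\sum_jX_j(0)$ modulo $d$. Then $Y$ lies in $y_n+d\mathbb Z$, and $d$ is the maximal span.

### A. When Truthfulness Is Free

**Theorem 3.** *Suppose every type is binary with $P_{f,j}+P_{d,j}\ge1$.*

*(a) If (11) fails, then $\Pi_n\to1$.*

*(b) If (11) holds, then*
$$\Pi_n=1+\frac{\min\{qW(y_n),\ p\,|W(y_n-d)|\}}{\sum_{k\in\mathbb Z}\ell^*(y_n+kd)}+o(1).\tag{12}$$
*In particular, $\limsup\Pi_n>1$ whenever $\theta\notin d\mathbb Z$.*

*Proof.* We first show that $I$ is a profile. The hypothesis is equivalent to $P_{f,j}(1-P_{f,j})\ge P_{d,j}(1-P_{d,j})$, that is, to $X_j(0)\ge|X_j(1)|$. The means of the $X_j$ under $\mu_j$ sum to zero, so some type has $q_jX_j(0)\le p_j|X_j(1)|$. For that type, $q_j\le p_j$. Define
$$h_j(y-X_j(1))=\begin{cases}1-(-q_j/p_j)^{k+1},&ka_j<y\le(k+1)a_j,\ k\ge0,\\0,&y\le0.\end{cases}$$
Then $h_j\ge0$, and direct substitution gives $M_jh_j=I$. Part (a) follows from Theorem 2(b).

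For (b), put $\lambda_n=d/(\sigma\sqrt{2\pi n})$. The local limit theorem gives $\mathbb E_Q\ell^*(Y)\sim\lambda_n\sum_k\ell^*(y_n+kd)$. It remains to find the excess over this quantity.

*Lower bound.* Write $Y=y_n+dK$. Changing a type-$j$ report from $0$ to $1$ lowers $K$ by $r_j$ and multiplies $Q(\mathbf u)$ by $\rho^{-r_j}$. Since $r_j$ is odd, this reverses the sign of $Q(\mathbf u)(-\rho)^{-K}$ and keeps its magnitude. Hence $\mathbb E_Q[(-\rho)^{-K}\phi]=0$ whenever $\phi$ ignores one report.

Apply this to each share of an impartial $f$. Apply it also to $I(Y)$ evaluated with $u_1$ set to $1$, where CR 1 has type 1. We obtain
$$\mathbb E_Q\big[(-\rho)^{-K}(I(Y)-f)\big]=\sum_{k=0}^{r_1-1}(-\rho)^{-k}Q(u_1=0,K=k)\sim\lambda_nq_1\frac{1+\rho^{-r_1}}{1+\rho^{-1}}=\lambda_nq .$$
The excess $\mathbb E_Q[|W(Y)|\,|I(Y)-f|]$ is therefore at least
$$(1-o(1))\,\lambda_nq\min_k\rho^k|W(y_n+kd)| .$$
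Now $\rho^kW(y_n+kd)=e^{sy_n+k\alpha}-e^{(s-1)y_n-k\beta}$ is increasing in $k$, nonpositive at $k=-1$, and positive at $k=0$. The minimum is attained at one of these two values. Since $q/\rho=p$, equation (3) gives the lower bound in (12).

*Upper bound.* Let $Tg(y)=g(y-d)$. Up to a translation and a positive factor, $M_j$ equals $1+(\rho T)^{r_j}$. The polynomials $1+x^{r_j}$ have greatest common divisor $1+x$. By Bézout's identity, $\varphi=(p+qT)\varphi_0$ belongs to $\mathcal A$ for every kernel $\varphi_0$, and so is admissible.

It suffices to treat a subsequence along which $y_n\to y$. Choose $\varphi_0$ supported within $d/4$ of $y-d/2$. For large $n$, the function $\varphi*I$ agrees with $I$ on $y_n+d\mathbb Z$, except that it equals $p$ at $y_n$. Lemma 4 bounds the excess by $\lambda_n(qW(y_n)+o(1))$. Shifting $\varphi_0$ left by $d$ gives the bound $\lambda_n(p|W(y_n-d)|+o(1))$. This proves (12).

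Finally, $\Pi_n\to1$ forces $y_n\to0$ modulo $d$. As $y_n$ is an arithmetic progression modulo $d$, it must then be identically zero modulo $d$. This requires $\theta\in d\mathbb Z$. ∎

### B. Need for the Condition on the Detectors

By Theorem 3, an arbitrarily small generic difference between types removes the whole price when $P_f+P_d\ge1$. On the other side of this line, it removes almost none of it.

**Theorem 4.** *Fix $J\ge2$, $\epsilon>0$ and a binary type with $P_f+P_d<1$, and let $G^*=\min_{[0,1]}G<1$ for this type. Every nonlattice network of $J$ binary types sufficiently close to it satisfies $|\lim_n\Pi_n-1/G^*|<\epsilon$.*

*Proof.* By (11), a nonlattice binary network is nonresonant, so its limiting price is $\Gamma$. Consider a sequence of networks whose types converge to the fixed type. The exponent $s$ and the laws $\mu_j$ converge too. By (7), it suffices to show that $\liminf\Gamma\ge1/G^*$.

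Choose profiles whose costs are within $o(1)$ of optimal. Their functions $h_j$ are uniformly bounded, so we may pass to weak-* limits in $L^\infty$. Translation is continuous on $L^1$ test functions. The limit is therefore a profile $F=Mh$ for the fixed type, with $h\ge0$ bounded. Restricting first to bounded intervals shows that its cost is at most the lower limit of the costs.

From here on, all symbols refer to the fixed type, with $p=\mu(1)$ and $q=\mu(0)$. We have $qX(0)=p|X(1)|$ and $X(0)<|X(1)|$, so $p<q$. Since $h$ is bounded, iterating $M(1-h)=1-F$ gives
$$(1-h)(y-X(0))=\frac1q\sum_{k\ge0}(-p/q)^k(1-F)(y+ka).\tag{13}$$
In particular, $e^{sy}(1-h)$ is integrable. By (5), the cost of $F$ equals
$$\frac1{G^*}\int\ell(h(y),y)\,dy=\frac1{G^*}\Big[\int\ell^*+\int_{y\le0}|W|h+\int W_+(1-h)\Big].$$
By (13), the last integral equals
$$\frac1q\int(1-F(y))\sum_{k\ge0}(-p/q)^kW_+(y-X(0)-ka)\,dy .$$
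Since $W_+$ is nondecreasing, the series alternates with terms of nonincreasing size, and so it is nonnegative. The cost of $F$ is thus at least $\int\ell^*/G^*$, as required. ∎

## VI. Numerical Examples

Consider two types with $P_f=1-P_d$, each described by its odds of being correct, and let $\pi_0\bar t=9\pi_1c$. The following limits come from Theorem 3. In the resonant rows, $s=p=q=1/2$, $d=2\log9$ and $y_n=d/2$, so the fraction in (12) is $(4/3)/(3/4)$.

| Odds of type 1 | Odds of type 2 | Resonant | $\lim\Pi_n$ |
|---|---|---|---|
| 9 : 1 | 9 : 1 | yes | $25/9$ |
| 9 : 1 | 10 : 1 | no | $1$ |
| 9 : 1 | 81 : 1 | no | $1$ |
| 9 : 1 | 728 : 1 | no | $1$ |
| 9 : 1 | 729 : 1 | yes | $25/9$ |

The last two rows show that the limiting price is discontinuous in the quality of the sensors.

## VII. Conclusion and Future Directions

The remedy of discarding the winner's report, proposed in [1], is optimal in our model for identical binary sensors. For nonresonant binary types with $P_f+P_d\ge1$, a committee of high bidders asymptotically recovers the whole value of that report. For generic finite-alphabet networks with at least two types, Problem 1 determines how much can be recovered. We leave open the price in resonant networks with larger alphabets, the lattice cases not covered by Theorems 1–3, and explicit bounds on the committee size.
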